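# Recurrent Graph Neural Networks, Finite Covers, and Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent graph neural networks (RecGNNs) realise exactly the node classifiers that are invariant under graded two-way bisimulation. Their known characterisation by a modal fixpoint logic rests on one idea: every finite graph has a bisimilar finite companion that is so close to a tree that the base logic can say only modal things about it. We show that the opposite happens for monadic second-order logic (MSO). A single MSO interpretation reconstructs every labelled grid from every finite connected structure bisimilar to it, however large its girth. This yields an exact characterisation with full MSO as the base logic: over the bisimulation closure of the labelled grids, the properties that are decided by a RecGNN and definable in MSO correspond to *all* MSO properties of grids. They include complete problems for every level of the polynomial hierarchy. Hence, unless P = NP, no choice of companions reduces MSO to a logic with polynomial-time evaluation. We also locate where this effect begins. Over every bisimulation-closed class, including the class of all finite structures, a monadic NP property decided by a RecGNN is decided by linear programming. Over the closure of the grids, NP-complete properties appear as soon as existential set quantifiers may follow universal first-order ones.

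## Introduction

Graph neural networks (*GNNs*) compute by exchanging messages along the edges of a graph. In their original form, they repeat this exchange until the result settles (Scarselli et al. 2009), and unbounded repetition is also used when GNNs are applied to combinatorial problems such as constraint satisfaction (Toenshoff et al. 2021). No number of repetitions separates nodes that receive the same Weisfeiler-Leman colour (Morris et al. 2019; Xu et al. 2019). It is therefore natural to ask which problems, among those that we can specify, survive this restriction.

The usual way to make the question precise is to fix a *base logic* and to describe its intersection with a GNN model. For first-order logic (*FOL*) and a fixed number of layers, the intersection is graded modal logic (Barceló et al. 2020). Pflueger, Tena Cucala, and Kostylev (2024) introduced *RecGNNs*, which iterate one layer until the classification stabilises. They proved that RecGNNs realise precisely the classifiers invariant under graded two-way bisimulation, and that their intersection with a local monadic fixpoint logic is a graded two-way modal fixpoint logic. They left stronger base logics open, the strongest being monadic second-order logic (*MSO*).

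Subsequent work on MSO has centred on messages that travel in one direction. Ahvonen et al. (2024) characterised, relative to MSO, recurrent GNNs that accept by reaching an accepting state. Bollen et al. (2025) showed that halting recurrent GNNs express the graded $\mu$-calculus, and linked the converse to a finite version of the theorem of Janin and Walukiewicz (1996). For ordinary bisimulation, that finite version was proved on restricted classes by Blumensath and Wolf (2020) and in general by Colcombet, Doumane, and Kuperberg (2025); see Kuusisto and Lutz (2026) for a survey of GNNs and modal logic. In these results, invariance reduces MSO to a modal logic.

The two-way characterisations for FOL (Otto 2004) and for local fixpoint logic are proved by what we call the *companion method*. One replaces the input by a bisimilar finite structure without short cycles, and shows that the given formula behaves there like a modal one. Such a proof works over every bisimulation-closed class of structures at once. The question for MSO is thus whether a sufficiently well-chosen companion can hide the original graph.

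Our first and main contribution is a negative answer, in a strong form. We construct one MSO interpretation that recovers every labelled grid, or *picture*, up to isomorphism from every finite connected structure bisimilar to it. There is no padding and no assumption on the size, girth, or edge-connectivity of that structure. The proof finds, simultaneously at all scales, a part of the structure that small cuts cannot divide, and uses bounded flows there to measure displacements.

Our second contribution is the resulting characterisation. Over the bisimulation closure of the pictures, the properties that are both decided by a RecGNN and definable in MSO are exactly those induced by MSO-definable picture languages. They reach every level of the polynomial hierarchy and fit into no level of the monadic alternation hierarchy. This effect needs messages in both directions, because under one-way bisimulation a picture is equivalent to a finite tree.

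Our third contribution determines how much of MSO is needed for this. Over every bisimulation-closed class, each *monadic NP* property decided by a RecGNN reduces to linear programming. This extends the connection between Weisfeiler-Leman invariance and linear programming that Butti and Dalmau (2021) established for constraint satisfaction. For *closed monadic NP* (Ajtai, Fagin, and Stockmeyer 2000), in contrast, we obtain NP-complete properties.

These results fall short of a characterisation of MSO over the class of *all* finite structures. The linear programming theorem and the obstruction to the companion method apply to that class. The characterisation and the completeness results are relative to the bisimulation closure of the pictures.

## RecGNNs and Logics

In this section, we fix notation and recall the one fact about RecGNNs that we use.

**Structures.** A signature $\sigma$ consists of finitely many unary and binary predicates. All structures $\mathfrak A,\mathfrak B,\ldots$ are finite and non-empty, with universes $A,B,\ldots$. A *role* is a binary predicate $R$ or its inverse $\bar R$, and $N^R_{\mathfrak A}(a)$ is the set of successors of $a$ along the role $R$. Each fact $R(a,b)$ is an *edge* from $a$ to $b$. Walks, cycles, distances, and components ignore the direction of edges. Loops and pairs of parallel edges count as cycles.

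**Bisimulation and RecGNNs.** A *(graded two-way) bisimulation* between $\mathfrak A$ and $\mathfrak B$ is a relation $\rho\subseteq A\times B$ such that, whenever $(a,b)\in\rho$, the elements $a$ and $b$ satisfy the same unary predicates and, for each role $R$, some bijection $N^R_{\mathfrak A}(a)\to N^R_{\mathfrak B}(b)$ is contained in $\rho$. Elements related by a bisimulation are *bisimilar*, and this is an equivalence relation.

A *classifier* $f$ assigns a set $f(\mathfrak A)\subseteq A$ to each structure. It is *bisimulation-invariant* if it treats bisimilar elements alike. A RecGNN repeatedly applies one aggregate-combine layer, with messages along all roles, and accepts an element if its classification is eventually always 1.

**Theorem 1** (Pflueger, Tena Cucala, and Kostylev 2024, Theorem 3). *The classifiers realised by RecGNNs are exactly the bisimulation-invariant ones.*

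We study properties of whole structures, with the acceptance convention of distributed computing.

**Definition 1.** *A class $\mathcal C$ of structures is* closed *if it contains every structure in which each element is bisimilar to an element of some member of $\mathcal C$. A RecGNN* decides *a property* over $\mathcal C$ *if the members of $\mathcal C$ with the property are exactly those in which it accepts all elements.*

**Logics.** MSO extends FOL by quantification over sets of elements (Libkin 2004). Its level *monadic $\Sigma_k$* consists of the sentences with $k$ alternating blocks of set quantifiers, starting with an existential one, in front of a FOL formula. *Monadic NP* is monadic $\Sigma_1$. *Closed monadic NP* consists of the sentences in negation normal form whose set quantifiers are all existential, but may occur anywhere.

## Covers and Pictures

We next describe the structures that are bisimilar to a grid, using the classical notion of a cover (see, e.g., Angluin 1980).

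**Definition 2.** *A* covering *is a surjection $\pi:B\to A$ whose graph is a bisimulation between $\mathfrak B$ and $\mathfrak A$. In this case, $\mathfrak B$ is a* cover *of $\mathfrak A$.*

Every walk in $\mathfrak A$ starting at $\pi(b)$ has a unique *lift* to $\mathfrak B$ starting at $b$. For every $g$, each structure has a finite cover without cycles of length at most $g$ (Otto 2004).

Whenever we speak of pictures, the binary predicates are $H$ and $V$, and there are at least three unary predicates.

**Definition 3.** *A* picture *$\mathfrak P$ has a universe $P=\{1,\ldots,n\}\times\{1,\ldots,m\}$ of* pixels*, the $H$-edges from $(i,j)$ to $(i+1,j)$, the $V$-edges from $(i,j)$ to $(i,j+1)$, and arbitrary unary predicates. A* picture language *is a set of pictures. The class $\mathcal P$ consists of the structures in which every element is bisimilar to a pixel of some picture.*

Thus, $\mathcal P$ is the smallest closed class containing the pictures.

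**Proposition 1.** *If an element of a connected structure $\mathfrak B$ is bisimilar to a pixel of $\mathfrak P$, then $\mathfrak B$ covers $\mathfrak P$. Both $\mathfrak P$ and the covering are determined by $\mathfrak B$.*

*Proof.* Both structures are connected, so a non-empty bisimulation between them involves all their elements. Bisimilar elements admit the same numbers of consecutive backward $H$-steps and of consecutive backward $V$-steps, and these two numbers determine a pixel. Hence the bisimulation is the graph of a surjection, and this surjection and the labels of its values can be read off $\mathfrak B$. ∎

For $\mathfrak B\in\mathcal P$, we write $\pi(b)=(\pi_1(b),\pi_2(b))$ for the pixel of $b$. Computing these coordinates and checking the covering conditions decides membership in $\mathcal P$ in polynomial time.

For a picture language $L$, let $L^\sim$ consist of those members of $\mathcal P$ whose components all cover pictures in $L$.

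**Proposition 2.** *The properties decided by RecGNNs over $\mathcal P$ are exactly the classes $L^\sim$.*

*Proof.* A RecGNN realising $f$ decides $L^\sim$ for $L=\{\mathfrak P\mid f(\mathfrak P)=P\}$, by Theorem 1 and Proposition 1. Conversely, being bisimilar to a pixel of a picture in $L$ is a bisimulation-invariant classifier, and a RecGNN realising it decides $L^\sim$. ∎

There are two obstacles to defining $L^\sim$ in MSO. In a cover of large girth, horizontal and vertical steps do not commute, so no square of the grid remains. In addition, a cover may have very small cuts, across which MSO cannot compare coordinates.

**Example 1.** Take two copies of an unlabelled picture with three rows and $n$ columns. Choose $H$-edges $e$ and $e'$ in the middle row, and exchange the targets of $e$ in the first copy and $e'$ in the second. If $e=e'$, the result is a connected cover. If $e\ne e'$, it is connected and has maximal $H$-paths of different lengths, so it is not in $\mathcal P$.

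For every quantifier rank $q$ and large enough $n$, there are $e\neq e'$ whose pairs of endpoints have the same MSO type of rank $q$ in the picture. Disjoint unions and quantifier-free modifications preserve rank-$q$ equivalence. So, the two results agree on all sentences of rank $q$, and $\mathcal P$ is not MSO-definable.

## RecGNNs and MSO

In this section, we show that MSO overcomes both obstacles. We select one element above each pixel, and define the edges of the picture on the selected elements.

**Theorem 2.** *There are MSO formulas $\mathsf{Good}(U)$, $\mathsf{Step}_H(x,y)$, and $\mathsf{Step}_V(x,y)$ with the following properties in every connected cover $\mathfrak B$ of every picture $\mathfrak P$:*

- *some set $U\subseteq B$ satisfies $\mathsf{Good}$;*
- *for each such $U$, the covering restricts to an isomorphism onto $\mathfrak P$ from the structure with universe $U$, the unary predicates of $\mathfrak B$, and the binary relations defined by $\mathsf{Step}_H$ and $\mathsf{Step}_V$.*

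The proof has a combinatorial part and a logical part, and we begin with the former. For $T\subseteq B$, let $\partial T$ be the set of edges with exactly one endpoint in $T$.

**Definition 4.** *A set $Z\subseteq B$ is* linked *if, for every $T\subseteq B$,*
$$\min\big(|Z\cap T|,\ |Z\setminus T|\big)\le 100\,|\partial T|.$$

**Lemma 1.** *Let $\mathfrak B$ be a connected cover of a picture $\mathfrak P$ whose smaller dimension is $m$. There is a map $s:P\to B$ such that $\pi(s(p))=p$ for all $p$ and the following holds. If $p$ and $p'$ differ by at most $m$ in each coordinate, then some walk from $s(p)$ to $s(p')$ uses each edge at most five times and has a linked set of elements.*

The proof uses the fact that a minimal large set with a small boundary cannot be split by a small cut. This idea is familiar from tangles and from cut algorithms (Robertson and Seymour 1991; Kawarabayashi and Thorup 2011). Here, we apply it at all scales in a nested way, and approach each pixel along a path that respects every scale.

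*Proof.* By symmetry, let $\mathfrak P$ have $m$ rows and $n\ge m$ columns. A *line* of $\mathfrak B$ is a lift of a whole row or a whole column. Each edge of $\mathfrak B$ lies on exactly one line.

If $m<16$, fix a lifted row, and let $s(p)$ be the element above $p$ reached from it by vertical steps. We can walk from $s(p)$ vertically to this row, along it, and vertically to $s(p')$. The walk has fewer than 100 elements, so they form a linked set because $\mathfrak B$ is connected. From now on, let $m\geq16$, and let $\ell\ge1$ satisfy
$$2^{\ell+3}\le m<2^{\ell+4}.$$

*Step 1: small sets.* Call a subset of $B$ *big* if it contains all elements of some line, and *small* otherwise. Call a path in $\mathfrak B$ *monotone* if each coordinate of its image is non-increasing or non-decreasing. We claim that, for every small set $X$ and monotone path $\gamma$,
$$|X\cap\gamma|\le|\partial X|. \tag{1}$$
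Every line that meets $X$ also leaves $X$, so $X$ meets at most $|\partial X|$ lines. By monotonicity, each element of $X\cap\gamma$ lies on a line containing none of the earlier elements of $X\cap\gamma$. This proves (1).

*Step 2: nested sets.* Let $S_0=B$. For $k=1,\ldots,\ell$, let $S_k$ be inclusion-minimal among the big subsets $S$ of $S_{k-1}$ with $|\partial S|\le2^k$. Such a set exists because $S_{k-1}$ itself qualifies. For every $T\subseteq B$, we have that
$$|\partial T|\le2^{k-1}\quad\text{implies that}\quad S_k\cap T\ \text{ or }\ S_k\setminus T\ \text{ is small}. \tag{2}$$
Indeed,
$$|\partial(S_k\cap T)|+|\partial(S_k\setminus T)|\le|\partial S_k|+2|\partial T|\le2^{k+1}.$$
If both sets were big, then both would be proper subsets of $S_k$, and one of them would contradict its minimality.

The set $S_\ell$ contains a lifted row. To see this, suppose that the line it contains is a lifted column. The $m$ lifted rows through that column are distinct, and $m>|\partial S_\ell|$, so one of them stays in $S_\ell$. Fix a lifted row $\beta\subseteq S_\ell$.

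Call a row or column of $\mathfrak P$ *$k$-clean* if none of its lifts contains an edge of $\partial S_1\cup\dots\cup\partial S_k$. This union has fewer than $2^{k+1}$ edges. Hence any $2^{k+1}$ rows include a $k$-clean one, and likewise for columns.

*Step 3: the map $s$.* Let $p=(i,j)$ be a pixel. As $n\ge m\ge2^{\ell+3}$, there are signs $a,b\in\{-1,1\}$ such that $(i+a2^{\ell+2},\,j+b2^{\ell+2})$ is a pixel. For each $k=1,\ldots,\ell$, choose integers
$$2^{k+1}\le x_k,\,y_k<2^{k+2}$$
such that the column and the row of $q_k=(i+ax_k,\ j+by_k)$ are $k$-clean. Put $q_0=p$.

Consider the following walk in $\mathfrak P$. It starts where the row $\pi(\beta)$ meets the column of $q_\ell$, and goes vertically to $q_\ell$. Then, for $k=\ell,\ldots,1$, it follows the row of $q_k$ to the column of $q_{k-1}$, and follows that column to $q_{k-1}$. Let $\gamma_p$ be the lift of this walk that starts on $\beta$, and let $s(p)$ be its last element.

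The walk $\gamma_p$ consists of two monotone paths, namely the initial vertical segment and the remaining staircase. Each has fewer than $m$ edges.

Fix $k\in\{1,\ldots,\ell\}$. Until the stage at which it arrives at $q_k$, the walk uses only $k$-clean rows and columns. Since $\gamma_p$ starts in $S_\ell\subseteq S_k$, it stays in $S_k$ up to that point. Only $x_k+y_k$ steps remain afterwards. Therefore,
$$|\gamma_p\setminus S_k|<2^{k+3}. \tag{3}$$

*Step 4: linkedness.* Given $p$ and $p'$ as in the statement, walk backwards along $\gamma_p$, then along $\beta$ to the start of $\gamma_{p'}$, and then along $\gamma_{p'}$. This walk consists of five monotone paths, so it uses each edge at most five times. Its part on $\beta$ has fewer than $m+2^{\ell+3}\le2m$ edges. Together with (3), this shows that its set $Z$ of elements satisfies
$$|Z|\le6m<96\cdot2^\ell\qquad\text{and}\qquad|Z\setminus S_k|<16\cdot2^k\quad(1\le k\le\ell).$$

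Let $T\subseteq B$. If $\partial T$ is empty, then $T$ is $\emptyset$ or $B$, and there is nothing to prove. Otherwise, let $k\ge1$ be least with $|\partial T|\le2^{k-1}$, so that $2^k<4|\partial T|$.

If $k>\ell$, then $2^\ell<2|\partial T|$. The smaller of $Z\cap T$ and $Z\setminus T$ then has at most $|Z|/2<96|\partial T|$ elements.

If $k\le\ell$, then by (2) we may assume, after replacing $T$ by its complement, that $X=S_k\cap T$ is small. We have $|\partial X|\le 2^k+2^{k-1}$. Applying (1) to the five monotone paths gives
$$|Z\cap T|\le|Z\setminus S_k|+|Z\cap X|<16\cdot2^k+5\,(2^k+2^{k-1})<94\,|\partial T|.$$
So, $Z$ is linked. ∎

We now move to the logical part. The displacement of a walk is the difference between its numbers of forward and backward steps, and on a linked set this difference can be certified by a bounded flow. Counting by locally checked transport has been used on genuine pictures before (Reinhardt 2001).

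Let $E$ be the set of edges of $\mathfrak B$. For $f:E\to\mathbb Z$, let $\operatorname{div}f(v)$ be the sum of $f$ over the edges leaving $v$ minus its sum over the edges entering $v$. We use the following integral form of the max-flow min-cut theorem (see Schrijver 2003, Chapter 11).

> If $K\in\mathbb N$ and $d:B\to\mathbb Z$ satisfy $|\sum_{v\in T}d(v)|\le K|\partial T|$ for all $T\subseteq B$, then $d=\operatorname{div}f$ for some $f:E\to\{-K,\ldots,K\}$.

**Lemma 2.** *For $i\in\{1,2\}$, there is an existential MSO formula $\mathsf{Shift}_i(x,y,Y)$ such that the following hold for every $\mathfrak B\in\mathcal P$.*

1. *If $\mathfrak B\models\mathsf{Shift}_i(u,u',Y)$, then $u$ and $u'$ lie in the same component and $\pi_i(u')-\pi_i(u)=|Y|$.*
2. *If $s$, $p$, and $p'$ are as in Lemma 1 for a component of $\mathfrak B$, and $p_i\le p'_i$, then $\mathfrak B\models\mathsf{Shift}_i(s(p),s(p'),Y)$ for some $Y$.*

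*Proof.* For $c:E\to\mathbb Z$, let $c_1(v)$ and $c_2(v)$ be the values of $c$ on the $H$-edge and the $V$-edge leaving $v$, respectively, or 0 if that edge is absent. The formula $\mathsf{Shift}_i(u,u',Y)$ says that there are $c,f:E\to\{-600,\ldots,600\}$ with
$$\operatorname{div}c=\mathbf 1_{\{u\}}-\mathbf 1_{\{u'\}}\qquad\text{and}\qquad\operatorname{div}f=c_i-\mathbf 1_Y, \tag{4}$$
where $\mathbf 1$ denotes indicator functions. An edge is determined by its source and its predicate, so $c$ and $f$ can be represented by a fixed number of sets. Each element has at most four edges, so (4) is a FOL condition on these sets.

For the first claim, note that a divergence sums to zero over each component. The first equation in (4) therefore puts $u$ and $u'$ in the same component, and the second gives $\sum_vc_i(v)=|Y|$. Moreover,
$$\sum_vc_i(v)=\sum_{e\text{ from }v\text{ to }w}c(e)\big(\pi_i(w)-\pi_i(v)\big)=-\sum_v\pi_i(v)\operatorname{div}c(v)=\pi_i(u')-\pi_i(u). \tag{5}$$

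For the second claim, take the walk from Lemma 1, with linked set $Z$. Let $c(e)$ be the number of its forward traversals of $e$ minus the number of its backward traversals. Then $|c|\le5$, and the first equation in (4) holds.

The function $\pi_i$ takes more than $p'_i-p_i$ values on $Z$, so we can choose $Y\subseteq Z$ of size $p'_i-p_i$. The function $d=c_i-\mathbf 1_Y$ vanishes outside $Z$, is bounded by 6 in absolute value, and sums to zero by (5). Hence, for every subset $T$ of the component,
$$\Big|\sum_{v\in T}d(v)\Big|\le6\min\big(|Z\cap T|,\ |Z\setminus T|\big)\le600\,|\partial T|.$$
The max-flow min-cut theorem provides $f$ on this component, and we extend it by zero. ∎

*Proof of Theorem 2.* Let $\mathsf{Step}_H(x,y)$ say that $\mathsf{Shift}_1(x,y,Y)$ holds for some singleton $Y$ and that $\mathsf{Shift}_2(x,y,\emptyset)$ holds. Define $\mathsf{Step}_V$ symmetrically. By Lemma 2(1), $\mathsf{Step}_R(u,u')$ implies that $\mathfrak P$ has an $R$-edge from $\pi(u)$ to $\pi(u')$.

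Let $\mathsf{Good}(U)$ state the following, for $R\in\{H,V\}$:

- (a) exactly one element of $U$ has no incoming edge in $\mathfrak B$;
- (b) if $u\in U$ has an outgoing $R$-edge in $\mathfrak B$, then exactly one $u'\in U$ satisfies $\mathsf{Step}_R(u,u')$;
- (c) if $u\in U$ has an incoming $R$-edge in $\mathfrak B$, then some $u'\in U$ satisfies $\mathsf{Step}_R(u',u)$.

By Lemma 2, the image of the map $s$ from Lemma 1 satisfies these conditions.

Now let $U$ be any set satisfying them. We show, by induction on the sum of the coordinates, that $U$ has exactly one element above each pixel. For $(1,1)$, this is (a). Every other pixel $p'$ has an incoming $R$-edge from a pixel $p$, and by induction a unique $u\in U$ lies above $p$. By (c), every element of $U$ above $p'$ is a $\mathsf{Step}_R$-successor of $u$. By (b), there is exactly one such successor in $U$, and it lies above $p'$.

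Thus, $\pi$ is a bijection from $U$ to $P$ that respects the unary predicates. It maps $\mathsf{Step}_R$-pairs to $R$-edges, and by (b) it reaches all $R$-edges. ∎

Theorem 2 lets us evaluate any MSO sentence on the picture while having access only to a bisimilar structure.

**Corollary 1.** *From an MSO sentence $\phi$, one can compute an MSO formula $\phi^\circ(x)$ such that, whenever an element $b$ of a structure $\mathfrak B$ is bisimilar to a pixel of a picture $\mathfrak P$,*
$$\mathfrak B\models\phi^\circ(b)\quad\text{if and only if}\quad\mathfrak P\models\phi.$$

*Proof.* Let $\phi^U$ be obtained from $\phi$ by restricting all quantifiers to $U$ and replacing $H$ and $V$ by $\mathsf{Step}_H$ and $\mathsf{Step}_V$. Let $\phi^\circ(x)$ be $\exists U.\,(\mathsf{Good}(U)\wedge\phi^U)$, relativised to the component of $x$, which is MSO-definable. The claim follows from Proposition 1 and Theorem 2. ∎

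We can now state the characterisation.

**Theorem 3.** *The following are equivalent for every $\mathcal Q\subseteq\mathcal P$:*

1. *over $\mathcal P$, the property $\mathcal Q$ is decided by a RecGNN and definable in MSO;*
2. *$\mathcal Q=L^\sim$ for an MSO-definable picture language $L$;*
3. *$\mathcal Q$ is defined over $\mathcal P$ by $\forall x.\,\phi^\circ(x)$ for an MSO sentence $\phi$.*

*Proof.* If 1 holds, then $\mathcal Q=L^\sim$ for some $L$ by Proposition 2. The pictures in $\mathcal Q$ are exactly those in $L$, so a sentence for $\mathcal Q$ also defines $L$. This gives 2. Statements 2 and 3 are equivalent by Corollary 1, and together they imply 1 by Proposition 2. ∎

In other words, bisimulation invariance costs MSO nothing here. Everything that is known about the strength of MSO on pictures carries over.

**Corollary 2.** *For every $k\ge1$, the properties that are decided by a RecGNN and definable in MSO over $\mathcal P$ include*

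- *a $\Sigma^p_k$-complete property; and*
- *a property not definable over $\mathcal P$ in monadic $\Sigma_k$.*

*Proof.* Truth of quantified Boolean formulas with $k$ blocks, the first existential, is $\Sigma_k^p$-complete when the matrix is in CNF for odd $k$ and in DNF for even $k$ (Stockmeyer 1976; Wrathall 1976). Represent such a formula by a picture with a column for each variable and a row for each clause or term. Two unary predicates mark positive and negative occurrences, and a third marks the last column of each block. Assignments are unions of columns, so the true formulas form an MSO-definable language $L$. The class $L^\sim$ is $\Sigma_k^p$-hard because its pictures are exactly $L$. It is in $\Sigma_k^p$ because membership in $\mathcal P$ and the covered pictures are computable in polynomial time.

For the second claim, Matz, Schweikardt, and Thomas (2002) proved that some MSO-definable set $L$ of unlabelled grids is not definable in monadic $\Sigma_k$. A monadic $\Sigma_k$ definition of $L^\sim$ over $\mathcal P$ would give one of $L$. ∎

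We finish this section with the consequence for the companion method over all finite structures.

**Definition 5.** *A logic $\mathcal S$ of bisimulation-invariant unary formulas* simulates *a logic $\mathcal L$* on companions *if, for each unary $\phi\in\mathcal L$, there is $\psi\in\mathcal S$ such that every element of every structure is bisimilar to an element of some structure at which $\phi$ and $\psi$ agree.*

This is what Pflueger, Tena Cucala, and Kostylev (2024) establish for their local fixpoint logic in the proof of their Theorem 5. Note that the companion may depend on $\phi$ and may be arbitrarily large.

**Corollary 3.** *If $\mathcal S$ simulates MSO on companions, then $\mathcal S$ expresses every MSO property of pictures. In particular, if every formula of $\mathcal S$ can be evaluated in polynomial time, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\psi\in\mathcal S$ correspond to $\phi^\circ$. For a pixel $p$ of $\mathfrak P$, take a bisimilar element at which $\psi$ and $\phi^\circ$ agree. By the invariance of $\psi$ and Corollary 1, $\mathfrak P\models\psi(p)$ if and only if $\mathfrak P\models\phi$. The last claim follows by taking an NP-hard $\phi$ from the proof of Corollary 2. ∎

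## RecGNNs and Monadic NP

Monadic NP defines NP-complete problems, such as 3-colourability, and does so even on pictures. We show in this section that, unlike full MSO, it becomes tractable when intersected with RecGNNs. The signature is now arbitrary, and there is no bound on degrees.

We first consider colourings subject to local counting constraints.

**Definition 6.** *A* local specification *$\Lambda$ consists of a finite set $D$ of colours, a threshold $t\ge1$, a set of unary predicates for each colour, and a set $\Lambda(d,R)$ of* profiles *$\nu:D\to\{0,\ldots,t\}$ for each colour $d$ and role $R$. A* $\Lambda$-colouring *assigns colours to elements so that each element of colour $d$*

- *satisfies exactly the unary predicates given for $d$; and*
- *has, for each role $R$, numbers of $R$-successors of the various colours which, capped at $t$, form a profile in $\Lambda(d,R)$.*

The next lemma turns a fractional solution into an exact solution on a cover. This idea is known from constraint satisfaction (Kun et al. 2012; Butti and Dalmau 2021).

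**Lemma 3.** *For each fixed $\Lambda$, one can construct from $\mathfrak A$, in polynomial time, a linear program that is feasible if and only if some cover of $\mathfrak A$ has a $\Lambda$-colouring.*

*Proof.* The program has non-negative variables $x_{a,d}$, $y_{a,d,R,\nu}$, and $z_{a,d,R,\nu}^{b,d'}$, where $a\in A$, $d,d'\in D$, $R$ is a role, $\nu\in\Lambda(d,R)$, and $b\in N^R_{\mathfrak A}(a)$. It requires $x_{a,d}=0$ if the unary predicates of $a$ and $d$ differ. Its other constraints, for all values of the free indices, are
$$\sum_dx_{a,d}=1,\qquad\sum_\nu y_{a,d,R,\nu}=x_{a,d}, \tag{6}$$
$$\sum_{d'}z_{a,d,R,\nu}^{b,d'}=y_{a,d,R,\nu},\qquad\sum_bz_{a,d,R,\nu}^{b,d'}\ge\nu(d')\,y_{a,d,R,\nu}, \tag{7}$$
$$\sum_\nu z_{a,d,R,\nu}^{b,d'}=\sum_\nu z_{b,d',\bar R,\nu}^{a,d}\qquad\text{for }(a,b)\in R^{\mathfrak A}, \tag{8}$$
where the inequality in (7) is required to be an equality if $\nu(d')<t$.

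Suppose that a cover has a $\Lambda$-colouring. Let $x_{a,d}$ be the fraction of the elements above $a$ that have colour $d$. Let $y_{a,d,R,\nu}$ be the fraction that also have $R$-profile $\nu$. Let $z^{b,d'}_{a,d,R,\nu}$ be the fraction for which, in addition, the $R$-successor above $b$ has colour $d'$. Then (6) and (7) hold. Equation (8) holds because the edges above $R(a,b)$ form a bijection from the elements above $a$ to those above $b$.

Conversely, take a rational solution. Fix $a,d,R,\nu$ with $y_{a,d,R,\nu}>0$, and divide the corresponding $z$-variables by this number. Then (7) describes a bounded polyhedron with integer right-hand sides, whose matrix is the incidence matrix of a bipartite graph. By total unimodularity, its vertices are integral, so they represent maps $N^R_{\mathfrak A}(a)\to D$ with profile $\nu$. Write our point as a rational convex combination of such maps, and multiply the coefficients by $y_{a,d,R,\nu}$. By (6), the resulting *weights* of the maps for $(a,d,R)$ add up to $x_{a,d}$.

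Let $M$ be a common denominator of all the weights and all $x_{a,d}$. Make $M$ copies of each $a$, and give colour $d$ to $Mx_{a,d}$ of them. For each role separately, distribute the maps among the copies of colour $d$, so that a map of weight $w$ is given to $Mw$ copies. We regard such a map as a request for a colour at each neighbour.

Consider an edge $R(a,b)$ and colours $d,d'$. By (8), the copies of $a$ of colour $d$ that request $d'$ at $b$ along $R$ are as many as the copies of $b$ of colour $d'$ that request $d$ at $a$ along $\bar R$. Join them bijectively by $R$-edges. The result is a cover of $\mathfrak A$ in which all requests are met, and hence it is $\Lambda$-coloured. ∎

**Theorem 4.** *Let $\mathcal C$ be a closed class, and let $\Phi$ be a monadic NP sentence that is decided by a RecGNN over $\mathcal C$. There are finitely many local specifications such that $\mathfrak A\in\mathcal C$ satisfies $\Phi$ if and only if the linear program of Lemma 3 is feasible for one of them. In particular, $\Phi$ can be evaluated on $\mathcal C$ in polynomial time.*

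*Proof.* Write $\Phi=\exists\bar X.\,\psi$, and regard $\psi$ as a FOL sentence over the signature extended by $\bar X$. By the theorem of Gaifman (1982), $\psi$ is equivalent to a Boolean combination of *basic local sentences*. Each of them says that there are $h'$ elements at pairwise distances greater than $2r'$ whose balls of radius $r'$ satisfy a given formula at their centres. Let $h,r\ge1$ bound all these $h'$ and $r'$, respectively, and let $t$ exceed the quantifier ranks of all these formulas. Call a structure *$r$-acyclic* if it has no cycle of length at most $2r+1$.

The *$0$-type* of an element is the set of its unary predicates, including those in $\bar X$. Its *$(j+1)$-type* consists of its $0$-type and the numbers, capped at $t$, of its successors of each $j$-type along each role. There are finitely many $r$-types, each $r$-type determines the lower ones, and coverings preserve types.

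In $r$-acyclic structures, balls of radius at most $r$ are trees. The $r$-type of the centre determines such a tree up to counting equivalent child subtrees to threshold $t-1$, where one unit is lost for the parent. By the standard Ehrenfeucht-Fraïssé argument on trees, it therefore determines which of the given formulas hold at the centre.

For a set $\Theta$ of $r$-types, let $\Lambda_\Theta$ be the local specification with colours $\Theta$ and threshold $t$ in which each colour prescribes the original unary predicates and the capped numbers of neighbouring $(r-1)$-types that it records. A $\Lambda_\Theta$-colouring determines an interpretation of $\bar X$. By induction on $j\le r$, the $j$-type of each element is then the one recorded by its colour. So, $\Lambda_\Theta$-colourings correspond to the interpretations of $\bar X$ under which all $r$-types lie in $\Theta$.

Call $\Theta$ *admissible* if there is an $r$-acyclic model $\mathfrak B$ of $\psi$, with reduct in $\mathcal C$, in which each type from $\Theta$ occurs in at least $h$ components. There are finitely many admissible sets, and they depend only on $\Phi$ and $\mathcal C$. By Lemma 3, it suffices to show that $\mathfrak A\in\mathcal C$ satisfies $\Phi$ if and only if some cover of $\mathfrak A$ has a $\Lambda_\Theta$-colouring for an admissible $\Theta$.

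For the forward direction, take an $r$-acyclic cover $\mathfrak A'$ of $\mathfrak A$, and form the disjoint union of $h\cdot2^N$ copies of it, where $N$ is the number of $r$-types. This union is in $\mathcal C$, and the RecGNN accepts all its elements by Theorem 1. Hence some interpretation of $\bar X$ on it satisfies $\psi$. At least $h$ of the copies realise the same set $\Theta$ of types. This set is admissible, and $\mathfrak A'$ has a $\Lambda_\Theta$-colouring.

For the backward direction, let $\mathfrak B$ witness that $\Theta$ is admissible. Interpret $\bar X$ on the coloured cover of $\mathfrak A$, and pass to an $r$-acyclic cover $\mathfrak A''$ of the result. All types in $\mathfrak A''$ lie in $\Theta$.

The structures $\mathfrak B$ and $\mathfrak B\uplus\mathfrak A''$ satisfy the same basic local sentences of $\psi$. Indeed, witnesses in $\mathfrak B$ remain witnesses in the union. If a witness in the union lies in $\mathfrak A''$, then its type occurs in $h$ different components of $\mathfrak B$, which supply enough witnesses.

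So, the union satisfies $\psi$. Its reduct is in $\mathcal C$ and satisfies $\Phi$, and therefore the RecGNN accepts all its elements. Every element of $\mathfrak A$ is bisimilar to one of them. Hence the RecGNN accepts all of $A$, and $\mathfrak A\models\Phi$. ∎

Taking all structures as $\mathcal C$ gives the following.

**Corollary 4.** *Every monadic NP property that is decided by a RecGNN over all finite structures is in $\mathrm P$.*

Finally, we show that Theorem 4 depends on the set quantifiers standing in front.

**Theorem 5.** *Some NP-complete property is decided by a RecGNN and definable in closed monadic NP over $\mathcal P$.*

*Proof.* Let $L$ consist of the square pictures that represent satisfiable CNF formulas as in the proof of Corollary 2. Any instance can be made square by repeating clauses or adding unused variables, so $L^\sim$ is NP-complete. It is decided by a RecGNN by Proposition 2.

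The language $L$ is defined by a monadic NP sentence $\phi$ that guesses three sets: a diagonal from $(1,1)$ to the opposite corner, the union of the true columns, and the pixels that have a satisfied literal at or before them in their row.

We replace $\mathsf{Good}$ by a formula $\mathsf{Good}^+(U,x)$ stating that

- $U$ has an element $u_0$ without incoming edges that lies in the component of $x$;
- every $u\in U$ with an outgoing $R$-edge has a $\mathsf{Step}_R$-successor in $U$; and
- for all distinct $u,u'\in U$, there are $i\in\{1,2\}$ and $Y\ne\emptyset$ with $\mathsf{Shift}_i(u,u',Y)$ or $\mathsf{Shift}_i(u',u,Y)$.

The connection between $x$ and $u_0$ is expressed by the existence of $c:E\to\{-1,0,1\}$ with $\operatorname{div}c=\mathbf 1_{\{x\}}-\mathbf 1_{\{u_0\}}$. So, all set quantifiers in $\mathsf{Good}^+$ are existential.

By Lemma 2(1), the first two conditions provide an element of $U$ above every pixel of the picture covered by the component of $x$. The third ensures that $U$ lies in this component and has no further elements. Hence the isomorphism conclusion of Theorem 2 holds for $U$. If the picture is square, then Lemma 1 applies to all pairs of pixels, so the image of $s$ satisfies $\mathsf{Good}^+$ by Lemma 2(2).

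Put $\phi$ into negation normal form, and translate it as in Corollary 1, except that a negated atom $\neg R(u,u')$ becomes the statement that $u$ has no outgoing $R$-edge or has a $\mathsf{Step}_R$-successor in $U$ other than $u'$. Call the result $\phi^U_+$. Then
$$\forall x.\,\exists U.\,\big(\mathsf{Good}^+(U,x)\wedge\phi^U_+\big)$$
is a closed monadic NP sentence that defines $L^\sim$ over $\mathcal P$. ∎

## Conclusion

We have shown that no finite bisimilar structure hides a picture from MSO. As a result, we characterised the MSO properties decided by RecGNNs over the bisimulation closure of the pictures, and found them to be as rich as MSO on pictures itself. For monadic NP, the same intersection reduces to linear programming over every closed class.

Two questions remain. First, is there an NP-hard MSO classifier that is bisimulation-invariant over all finite structures? By Example 1, it cannot be obtained just by adding a test for $\mathcal P$ to our formulas. By Corollary 3, a polynomial-time upper bound cannot be proved by the companion method unless P = NP. Second, our interpretation recovers the picture but not the pixel of a given element, and we do not know whether Theorem 3 extends to classifiers that depend on this pixel.

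## References

Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical Characterizations of Recurrent Graph Neural Networks with Reals and Floats. In *Advances in Neural Information Processing Systems 37*.

Ajtai, M.; Fagin, R.; and Stockmeyer, L. J. 2000. The Closure of Monadic NP. *Journal of Computer and System Sciences*, 60(3).

Angluin, D. 1980. Local and Global Properties in Networks of Processors. In *ACM Symposium on Theory of Computing*.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *International Conference on Learning Representations*.

Blumensath, A.; and Wolf, F. 2020. Bisimulation Invariant Monadic-Second Order Logic in the Finite. *Theoretical Computer Science*, 823.

Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025. Halting Recurrent GNNs and the Graded μ-Calculus. arXiv:2505.11050.

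Butti, S.; and Dalmau, V. 2021. Fractional Homomorphism, Weisfeiler-Leman Invariance, and the Sherali-Adams Hierarchy for the Constraint Satisfaction Problem. In *Mathematical Foundations of Computer Science*.

Colcombet, T.; Doumane, A.; and Kuperberg, D. 2025. Tree Algebras and Bisimulation-Invariant MSO on Finite Graphs. In *International Colloquium on Automata, Languages, and Programming*.

Gaifman, H. 1982. On Local and Non-Local Properties. In *Proceedings of the Herbrand Symposium*. North-Holland.

Janin, D.; and Walukiewicz, I. 1996. On the Expressive Completeness of the Propositional Mu-Calculus with Respect to Monadic Second Order Logic. In *International Conference on Concurrency Theory*.

Kawarabayashi, K.; and Thorup, M. 2011. The Minimum k-Way Cut of Bounded Size Is Fixed-Parameter Tractable. In *IEEE Symposium on Foundations of Computer Science*.

Kun, G.; O'Donnell, R.; Tamaki, S.; Yoshida, Y.; and Zhou, Y. 2012. Linear Programming, Width-1 CSPs, and Robust Satisfaction. In *Innovations in Theoretical Computer Science*.

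Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

Libkin, L. 2004. *Elements of Finite Model Theory*. Springer.

Matz, O.; Schweikardt, N.; and Thomas, W. 2002. The Monadic Quantifier Alternation Hierarchy over Grids and Graphs. *Information and Computation*, 179(2).

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. In *AAAI Conference on Artificial Intelligence*.

Otto, M. 2004. Modal and Guarded Characterisation Theorems over Finite Transition Systems. *Annals of Pure and Applied Logic*, 130.

Pflueger, M.; Tena Cucala, D.; and Kostylev, E. V. 2024. Recurrent Graph Neural Networks and Their Connections to Bisimulation and Logic. In *AAAI Conference on Artificial Intelligence*.

Reinhardt, K. 2001. The #a = #b Pictures Are Recognizable. In *Symposium on Theoretical Aspects of Computer Science*.

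Robertson, N.; and Seymour, P. D. 1991. Graph Minors. X. Obstructions to Tree-Decomposition. *Journal of Combinatorial Theory, Series B*, 52(2).

Scarselli, F.; Gori, M.; Tsoi, A. C.; Hagenbuchner, M.; and Monfardini, G. 2009. The Graph Neural Network Model. *IEEE Transactions on Neural Networks*, 20(1).

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Stockmeyer, L. J. 1976. The Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3(1).

Toenshoff, J.; Ritzert, M.; Wolf, H.; and Grohe, M. 2021. Graph Neural Networks for Maximum Constraint Satisfaction. *Frontiers in Artificial Intelligence*, 3.

Wrathall, C. 1976. Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3(1).

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How Powerful Are Graph Neural Networks? In *International Conference on Learning Representations*.
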